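# Fluid Gradients on Discrete Traffic: A Trapezoidal Rule for Tuning Queue-Clearing Traffic Light Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitesimal Perturbation Analysis (IPA) estimators for traffic lights are derived from a fluid model and then evaluated on discrete traffic, with estimated rates in place of instantaneous ones. We study whether this procedure finds the right thresholds. The setting is a two-road intersection with compound Poisson arrivals, positive lost time, and a queue-clearing threshold controller without minimum or maximum green times. We consider estimators that give weight $\kappa\in[0,1]$ to the rate ratio measured during the current green cycle and weight $1-\kappa$ to its long-run value. For $\kappa=1/2$, an iteration driven by the long-run values of the estimator stops, from any initial point, within a bounded number of vehicles of the globally optimal thresholds. The bound depends only on bounds for the rates, weights and platoon sizes and on a lower bound for the lost time. In particular, it is uniform as the load $\rho$ tends to one. No other $\kappa$ has this property. For $\kappa<1/2$, and for $\kappa>1/2$ under a switching charge of order $(1-\rho)^{-2}$, the threshold error is at least of order $1/(1-\rho)$ and the cost exceeds the optimum by a constant factor.

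## 1. Introduction

In the Traffic Light Control (TLC) problem, green time must be divided among competing roads so as to keep their queues short. One approach replaces the vehicles by a Stochastic Flow Model (SFM) and differentiates its sample paths by Infinitesimal Perturbation Analysis (IPA), following Cassandras et al. (2002, 2010). Panayiotou et al. (2005) applied this approach to an intersection. Geng and Cassandras (2013) introduced quasi-dynamic controllers, which observe only whether each queue is above a threshold. Fleck and Cassandras (2014) used IPA to tune the thresholds themselves, and Chen and Cassandras (2024) extended the method to networks.

The resulting formulas are not evaluated on the SFM. They are evaluated on the Discrete Event System (DES) formed by the actual vehicles, to which the unbiasedness theory does not apply. Wardi and Cassandras (2013) asked when the outcome of such an optimization can be trusted, and bounded the relative error for a finite-buffer queue. For traffic lights the difficulty is greater, because the estimator multiplies ratios of instantaneous rates over many light cycles, and discrete traffic has no instantaneous rates. Fleck and Cassandras (2014) substituted vehicle counts over a time window and observed that their algorithm ended close to the brute-force optimum. We know of no theorem relating the two.

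We answer this question for the queue-clearing version of their controller, in which a green light lasts until its own queue is cleared and the other queue has reached a threshold. Arrivals are compound Poisson with bounded platoons, every switch causes a lost time, and there are no minimum or maximum green times. The rate ratio in the estimator is a mixture, with weights $\kappa$ and $1-\kappa$, of its measured and long-run values. The thresholds are moved by unit steps according to the sign of the long-run value of the estimator. We prove the following.

- **The weight $\kappa=1/2$ is accurate at every load** (Theorem 1). The iteration ends within a constant of the global optimum, in thresholds and in cost. The constant depends only on the parameter bounds in Assumption 1 below. No scaling limit is taken.
- **Every other weight fails in heavy traffic** (Theorem 2). The relative loss stays bounded away from zero as $\rho\to1$. For $\kappa<1/2$, which includes the use of the exact mean rates, this happens even without a switching charge. For $\kappa>1/2$ it happens under a charge of order $(1-\rho)^{-2}$.

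The reason is as follows. In the DES, slightly lengthening a red cycle usually changes nothing and occasionally adds a whole group of vehicles to a later queue. The true effect is the marginal cost summed across this group. Long-run rates evaluate the marginal cost at the bottom of the group, and measured rates evaluate it at the top. Either error accumulates over about $1/(1-\rho)$ cycles, whereas their average is the trapezoidal rule. The effect resembles the correction of Wong and Zakai (1965) for smooth approximations of noise.

Several ingredients are classical. Queue-clearing signals were analyzed by Darroch et al. (1964) and Boon et al. (2012), and the two-threshold rule by Hofri and Ross (1987). The branching structure of such systems is due to Resing (1993). Their heavy-traffic limits without thresholds are due to Coffman et al. (1998) and van der Mei (2007). We also use performance difference formulas (Cao, 2007), their role in excluding spurious optima (Bhandari and Russo, 2024), and the principle that a marginal cost solves a stopping problem (Karatzas and Shreve, 1984). The main new step is a comparison, uniform in the load, between the stopping problem solved by IPA and the one solved by the true marginal cost.

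Section 2 formulates the problem. Section 3 derives the estimator and the exact cost differences. Sections 4 and 5 prove the two theorems.

## 2. Problem Formulation

There are two roads $n=1,2$, and $\bar n$ denotes the road other than $n$. Platoons arrive on road $n$ as a Poisson process of rate $\lambda_n$, with i.i.d. positive integer sizes distributed as $\beta_n$. The two roads are independent. Let $A_n(t)$ be the number of vehicles arriving in $[0,t]$. Its mean and variance per unit time are $\alpha_n=\lambda_nE\beta_n$ and $\omega_n=\lambda_nE\beta_n^2$.

After each light switch, both roads are blocked for a lost time $\ell$. The queue on the GREEN road then discharges at a constant rate $h_n$. A vehicle that is crossing counts fractionally in the queue content $x_n(t)$. Once the queue is cleared, further arrivals pass without stopping until the next switch, as is usual in signal models (Boon et al., 2012). We set $\rho_n=\alpha_n/h_n$ and $\rho=\rho_1+\rho_2$.

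The controllable parameter is $\mathbf s=(s_1,s_2)\in\{0,1,2,\dots\}^2$. When road $n$ is GREEN, the controller obeys two rules.

**Rule 1.** If $x_{\bar n}\ge s_{\bar n}$ when queue $n$ is cleared, the light switches at once (event $\gamma_n$).

**Rule 2.** Otherwise, it switches when $x_{\bar n}$ first reaches or exceeds $s_{\bar n}$ (event $\zeta_{\bar n}$).

With weights $w_n$ and a charge $K\ge0$ per switch, the performance metric is
$$J(\mathbf s)=\lim_{T\to\infty}\frac1T\Big[\sum_{n=1}^2\int_0^Tw_nx_n(t)\,dt+K\cdot\#\{\text{switches in }[0,T]\}\Big].$$
We write $J^*$ for its minimum, $\mathbf s^*$ for any minimizer, $\mathbf e_n$ for the unit vectors, and $|\cdot|$ for the maximum norm.

**Assumption 1.** We have $\rho<1$ and $P(\beta_n=1)>0$. For some $B\ge1$, the numbers $\alpha_n,h_n,w_n$ lie in $[1/B,B]$, and $\beta_n\le B$ and $\ell\ge1/B$.

This assumption holds throughout. The letters $c,C$ denote positive constants that depend only on $B$ and may change from line to line.

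Let $\sigma_j$ be the time of the $j$th switch, $n_j$ the road that it favors, and $Y_j=x_{n_j}(\sigma_j)$. The other road is empty at $\sigma_j$. Let $N_j$ be the number of vehicles discharged before queue $n_j$ is cleared, and let $Z_{j+1}$ be the content of the other queue at that moment. Define
$$T_n(v)=\inf\{t\ge0:v+A_n(t)-h_nt\le0\},\qquad Q_n(v)=A_{\bar n}(T_n(v)).$$
The lost time acts as $h_n\ell$ extra vehicles. Thus, given $n_j=n$ and $Y_j=y$, the variable $Z_{j+1}$ is distributed as $Q_n(y+h_n\ell)$. If $Z_{j+1}\ge s_{\bar n}$ then $Y_{j+1}=Z_{j+1}$, and otherwise $s_{\bar n}\le Y_{j+1}<s_{\bar n}+B$.

The process $T_n$ has stationary independent increments, with mean $1/(h_n-\alpha_n)$ and variance $\omega_n/(h_n-\alpha_n)^3$ per unit of $v$. Hence $Q_n$ is an integer-valued compound Poisson process, with mean and variance per unit of $v$ given by
$$m_n=\frac{\alpha_{\bar n}}{h_n-\alpha_n},\qquad V_n=\frac{\omega_{\bar n}}{h_n-\alpha_n}+\frac{\alpha_{\bar n}^2\omega_n}{(h_n-\alpha_n)^3}.$$
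Put $a_n=\alpha_n/(h_n-\alpha_n)$ and $\varepsilon=1-\sqrt{a_1a_2}$, and note that
$$m_1m_2=a_1a_2=1-\frac{1-\rho}{(1-\rho_1)(1-\rho_2)}.$$
Since $1-\rho_n>\rho_{\bar n}\ge B^{-2}$, the numbers $a_n,m_n,V_n$ and $\varepsilon/(1-\rho)$ lie in $[c,C]$. For the same reason, $Ee^{cT_n(1)}\le C$ and $Ee^{cQ_n(1)}\le C$.

Because $m_1m_2<1$, the chain $Y_j$, observed at every second switch, satisfies a geometric drift condition for every power of $y$. From any state it can move to the threshold value. By Meyn and Tweedie (1993, Theorem 15.0.1), it has a unique stationary law, with all moments finite. Moreover, expectations of quadratic functions converge geometrically fast, with a prefactor quadratic in the initial state. Let $Y^{(n)}$ have the stationary law on road $n$.

Finally, let $\mathcal L_nf(y)=\lambda_nE[f(y+\beta_n)-f(y)]$, and set
$$\bar w_n=\frac{w_n}{1-\rho_n},\qquad g_n(y)=\bar w_n(y+\alpha_n\ell)=w_nE[N_j\mid n_j=n,\,Y_j=y].$$

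*Lemma 1:* The mean length of a full light cycle is $\Theta(\mathbf s)=\sum_nEY^{(n)}/\alpha_n$, and
$$J(\mathbf s)=\frac{1}{\Theta(\mathbf s)}\sum_nEq_n(Y^{(n)}).\tag{1}$$
Here $q_n$ is a quadratic with leading coefficient $\bar w_n/(2\alpha_n)$, and $\mathcal L_nq_n=g_n+d_n^*$ with $d_n^*=w_nh_n\omega_n/(2(h_n-\alpha_n)^2)$. Furthermore,
$$\Theta(\mathbf s)\ge c\,(\ell/\varepsilon+|\mathbf s|),\qquad J(\mathbf s)\ge c\,\Theta(\mathbf s)-C.\tag{2}$$

**Proof:** Let $n=n_j$ and drop this subscript. On $[\sigma_{j-1},\sigma_j]$ the queue grows from zero as $A(t)$. Apply optional stopping to $A(t)-\alpha t$ and to $A(t)^2-2\alpha\int_0^tA-\omega t$. This shows that the interval has mean length $EY_j/\alpha$ and mean queue area $E[Y_j^2/(2\alpha)-\omega Y_j/(2\alpha^2)]$.

At time $\sigma_j+t$, up to clearing, the content is $v+A(t)-ht-h(\ell-t)^+$, where $v=Y_j+h\ell$. The same argument applied to the square of $v+A(t)-ht$ gives the remaining area. The ergodic theorem then yields (1) with
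$$q(y)=K+w\Big[\frac{y^2}{2\alpha}-\frac{\omega y}{2\alpha^2}+\frac{v^2}{2(h-\alpha)}+\frac{\omega v}{2(h-\alpha)^2}-\frac{h\ell^2}2\Big],\qquad v=y+h\ell.$$
The formula for $\mathcal Lq$ follows from $\mathcal Ly=\alpha$ and $\mathcal Ly^2=2\alpha y+\omega$.

The first bound in (2) follows from $Y^{(n)}\ge s_n$ and $EY^{(\bar n)}\ge m_n(EY^{(n)}+h_n\ell)$. The second follows from $q(y)\ge cy^2-Cy$ and Jensen's inequality. $\blacksquare$

In particular, minimizers exist and $J^*\ge c/\varepsilon-C$.

## 3. Infinitesimal Perturbation Analysis

### 3.1 State and Event Time Derivatives

We first specialize the IPA equations of Fleck and Cassandras (2014) to the SFM with rates $\alpha_n$. A prime denotes $\partial/\partial s_i$. Let $n=n_j$. The derivative $x_n'$ equals $-\alpha_n\sigma_{j-1}'$ while road $n$ is blocked, and it jumps by $h_n\sigma_j'$ when discharge begins.

Put $D_{j,i}=\alpha_n(\sigma_j'-\sigma_{j-1}')$, which is the derivative of $Y_j$. If $\zeta_n$ occurs at $\sigma_j$, then $D_{j,i}=\mathbf 1[n=i]$. If $\gamma_n$ occurs at $\sigma_{j+1}$, then $\sigma'_{j+1}=x_n'/(h_n-\alpha_n)$, so that
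$$D_{j+1,i}=\frac{\alpha_{\bar n}}{h_n-\alpha_n}\,D_{j,i}.$$

On a DES path the rates in this ratio have to be estimated. A very long counting window gives $m_n$. The window from $\sigma_j$ to the clearing time, of length $T$ say, gives $\hat\alpha_{\bar n}=Z_{j+1}/T$ and $h_n-\hat\alpha_n=(Y_j+h_n\ell)/T$. For $\kappa\in[0,1]$ we mix the two resulting ratios:
$$M_{j+1}=(1-\kappa)\,m_n+\kappa\,\frac{Z_{j+1}}{Y_j+h_n\ell},\qquad n=n_j.\tag{3}$$
Starting from $D_{0,i}=0$, we define on the DES path
$$D_{j,i}=\mathbf 1[n_j=i,\ Y_j=s_i]+\mathbf 1[Z_j\ge s_{n_j}]\,M_jD_{j-1,i}.\tag{4}$$
The first term generates a perturbation at exactly those switches that a unit increase of $s_i$ would postpone.

### 3.2 Cost Derivatives

Let $L_j$ be the time from $\sigma_{j-1}$ until queue $n=n_j$ is cleared. The integral of $x_n'$ over this period is
$$N_jD_{j,i}/\alpha_n+\sigma'_{j-1}(N_j-\alpha_nL_j).$$
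The second term vanishes in the SFM and, by Wald's identity, has conditional mean zero in the DES. We omit it. The horizon consists of $k$ switches, so its length is also perturbed. This leads to the estimator
$$\hat H_i=\frac1{\sigma_k}\sum_{j=1}^k\frac{D_{j,i}}{\alpha_{n_j}}\,(w_{n_j}N_j-b),\tag{5}$$
where the *baseline* $b$ is a measured average cost. Of the arrival laws, (3)–(5) use only the mean rates.

The estimator and the true cost differences will be described by equations of the same form. A *model* consists of constants $d_1,d_2$ and nonnegative integer random variables $\xi_1,\xi_2$ with all moments finite. For functions on $\{0,1,\dots\}$, set
$$P_nf(y)=a_nE\,f\big(Q_n(y+h_n\ell)+\xi_n\big),$$
with $\xi_n$ independent of $Q_n$. Consider the equations
$$F_n=g_n+d_n-b+P_n\big(F_{\bar n}\mathbf 1_{\ge s_{\bar n}}\big),\qquad n=1,2.\tag{6}$$

We repeatedly use the following *contraction property*: nonnegative functions of polynomial growth that satisfy $u_n\le P_nu_{\bar n}$ for $n=1,2$ must vanish. Indeed, $2k$ iterations produce a factor $(a_1a_2)^k$ times moments that stay bounded because $m_1m_2<1$. The same holds with $a_nm_n$ in place of $a_n$. In particular, (6) has a unique solution $F^{\mathbf s,b}$ of polynomial growth, given by its Neumann series.

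Let $\Pi_n$ be the jump measure of $Q_n$. The *IPA model* has $d_n=0$ and $\xi_n=\xi_n^\kappa$, where $\xi_n^\kappa$ equals $0$ with probability $1-\kappa$ and equals $k\ge1$ with probability $\kappa k\Pi_n(k)/m_n$. For this model we write $\Psi$ in place of $F$.

*Lemma 2:* With probability one, $\hat H_i$ converges as $k\to\infty$ to
$$H_i(\mathbf s,b)=\frac{P(Y^{(i)}=s_i)}{\alpha_i\Theta(\mathbf s)}\,\Psi_i^{\mathbf s,b}(s_i),$$
and the factor in front of $\Psi$ is positive.

**Proof:** A compound Poisson process satisfies the size-bias identity
$$E[Q_n(v)f(Q_n(v))]=v\sum_kk\Pi_n(k)\,Ef(Q_n(v)+k).$$
Hence, given $n_0=n$ and $Y_0=y$, we have $(\alpha_n/\alpha_{\bar n})E[M_1f(Z_1)]=P_nf(y)$. It follows that
$$E\sum_{j\ge0}\frac{\alpha_n}{\alpha_{n_j}}(w_{n_j}N_j-b)\prod_{l=1}^j\mathbf 1[Z_l\ge s_{n_l}]M_l$$
is the Neumann series for $\Psi_n^{\mathbf s,b}(y)$. The series of absolute values is also finite.

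Therefore (4) has a stationary solution for which the summands of (5) are integrable. Their mean over one full cycle is $P(Y^{(i)}=s_i)\Psi_i^{\mathbf s,b}(s_i)/\alpha_i$. Changing the initial value of $D$ alters the sum in (5) by an almost surely bounded amount. The ergodic theorem completes the proof. $\blacksquare$

### 3.3 Exact Cost Differences

Let $T'$ be distributed as $T_n(\beta_n)$, and let $T^e$ have density $P(T'>t)/ET'$. The *exact model* has $d_n=d_n^*$ and $\xi_n=\xi_n^*$, where $\xi_n^*$ is distributed as $A_{\bar n}(T^e)$. For this model we write $\Phi$ in place of $F$.

In both models $Ee^{c\xi_n}\le C$. Put $o_n=\omega_n/(2\alpha_n)$. Using $ET^e=E[T'^2]/(2ET')$ and the moments of $T_n$, we find
$$E\xi_n^\kappa=\kappa\frac{V_n}{m_n},\qquad E\xi_n^*=\frac12\frac{V_n}{m_n}+m_no_n-o_{\bar n}.\tag{7}$$
The term $m_no_n-o_{\bar n}$ can be removed by shifting the origin on each road. The two means then agree precisely when $\kappa=1/2$.

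*Lemma 3:* Let $\mathcal E(\mathbf s,b)=(J(\mathbf s)-b)\Theta(\mathbf s)$. For every $\mathbf s'$ there are numbers $0<p_n(y)\le1/\lambda_n$ such that, for all $\mathbf s$ and $b$,
$$\mathcal E(\mathbf s',b)-\mathcal E(\mathbf s,b)=\sum_n\sum_{y\ge0}p_n(y)\big(\mathbf 1[y<s_n']-\mathbf 1[y<s_n]\big)\Phi_n^{\mathbf s,b}(y).\tag{8}$$

**Proof:** Put $r_n(y)=q_n(y)-by/\alpha_n$, and let $\bar r_n$ be its stationary mean under $\mathbf s$. Then $\bar r_1+\bar r_2=\mathcal E(\mathbf s,b)$. Geometric ergodicity provides functions $G_n$ of at most quadratic growth such that
$$G_n(y)+\bar r_n=r_n(y)+E\,U_{\bar n}(Q_n(y+h_n\ell)).\tag{9}$$
Here $U_n(z)$ is the expected value of $G_n(z+A_n(t))$ at the first time $t$ with $z+A_n(t)\ge s_n$. Thus $\mathcal L_nU_n=\mathbf 1_{\ge s_n}\mathcal L_nG_n$. By Dynkin's formula,
$$U_n(z)=G_n(z)+\sum_{y<s_n}p_n(z,y)\mathcal L_nG_n(y),\qquad p_n(z,y)=\int_0^\infty P(z+A_n(t)=y)\,dt\le\frac1{\lambda_n}.\tag{10}$$

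Let $k(t)=E(\mathcal L_{\bar n}U_{\bar n})(A_{\bar n}(t))$ and $v=y+h_n\ell$. The last term of (9) equals $U_{\bar n}(0)+E\int_0^{T_n(v)}k(t)\,dt$. Applying $\mathcal L_n$ to it gives
$$\lambda_nE\int_0^{T'}k(T_n(v)+t)\,dt=a_nE\,k(T_n(v)+T^e)=P_n\big(\mathbf 1_{\ge s_{\bar n}}\mathcal L_{\bar n}G_{\bar n}\big)(y).$$
Together with Lemma 1, this shows that $\mathcal L_nG_n$ solves (6) for the exact model. Hence $\mathcal L_nG_n=\Phi_n^{\mathbf s,b}$.

Now average (9) under the stationary law for $\mathbf s'$ and add over $n$. Compare (10) with the same formula for the threshold $s_n'$, whose average is the stationary mean of $G_n$. The means of $G_n$ cancel, and we obtain (8) with $p_n(y)=Ep_n(Z,y)$, where $Z$ is the stationary value of $Z_j$ on road $n$. This number is positive because $P(Z=0)>0$ and $P(\beta_n=1)>0$. $\blacksquare$

### 3.4 The Optimization Scheme

By (8), $J(\mathbf s+\mathbf e_n)-J(\mathbf s)$ has the sign of $\Phi_n^{\mathbf s,J(\mathbf s)}(s_n)$. We use $H_n$ as a proxy for this difference in the following *IPA iteration*. Start from any $\mathbf s$ with $b=J(\mathbf s)$, and make either of these moves, in any order, for as long as one is possible:

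- if $H_n(\mathbf s,b)<0$, increase $s_n$ by one;
- if $s_n\ge1$ and $H_n(\mathbf s-\mathbf e_n,b)>0$, decrease $s_n$ by one.

After each move, replace $b$ by $\min\{b,J(\mathbf s)\}$. We call $\mathbf s$ a *rest point* if no move is possible for some $b\in[J^*,J(\mathbf s)]$.

Rest points are governed by the optimal stopping equations
$$F_n=g_n+d_n-b+P_nF_{\bar n}^+,\qquad n=1,2.\tag{11}$$
Write $\Delta f(y)=f(y+1)-f(y)$. Define $\Lambda_n$ by $\Lambda_n=\bar w_n+a_nm_n\Lambda_{\bar n}$, so that $c/\varepsilon\le\Lambda_n\le C/\varepsilon$.

*Lemma 4:* The following hold in either model.

(a) Equation (11) has a unique solution $F^b$ of polynomial growth. Each $F_n^b$ is convex, and $\bar w_n\le\Delta F_n^b\le\Lambda_n$. Any supersolution, meaning a pair that satisfies (11) with $\ge$, dominates $F^b$.

(b) Let $t_n(F^b)=\min\{y\ge0:F_n^b(y)\ge0\}$ and $\mathbf t=(t_1,t_2)$. Then $F^{\mathbf t,b}=F^b$. Conversely, suppose that $F_n^{\mathbf s,b}(s_n-1)\le0\le F_n^{\mathbf s,b}(s_n)$ for both $n$, the first inequality being omitted if $s_n=0$. Then $F^{\mathbf s,b}=F^b$ and $s_n\in\{t_n,t_n+1\}$.

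(c) The difference $F^{\mathbf s,b}-F^{\mathbf s+\mathbf e_n,b}$ is the number $F_n^{\mathbf s+\mathbf e_n,b}(s_n)$ times a pair of nonnegative functions. In particular, this number has the same sign as $F_n^{\mathbf s,b}(s_n)$.

**Proof:** Let $\xi^e$ be an independent variable with $P(\xi^e=k)=P(Q_n(1)>k)/m_n$ for $k\ge0$. Telescoping gives
$$\Delta P_nf(y)=a_nm_nE\,\Delta f\big(Q_n(y+h_n\ell)+\xi_n+\xi^e\big).\tag{12}$$

(a) Iterate (11), starting from $g_n+d_n-b$. The iterates increase, stay below every supersolution, and are bounded by a linear function. By (12), convexity and the bounds on the increments are preserved. Uniqueness follows from the contraction property.

(b) The first claim follows from uniqueness in (6). For the converse, write $F=F^{\mathbf s,b}$. Since $F_n(s_n)\ge0$, the negative part of $\Delta(F_n\mathbf 1_{\ge s_n})$ is at most that of $\Delta F_n$. By (12) and the contraction property these negative parts vanish, and so $\Delta F_n\ge\bar w_n$. Therefore $F_n\mathbf 1_{\ge s_n}=F_n^+$, and $F$ solves (11). The claim about $s_n$ follows because $F_n$ is strictly increasing.

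(c) The difference solves (6), with the source term replaced by zero on road $n$ and by $F_n^{\mathbf s+\mathbf e_n,b}(s_n)\,P_{\bar n}\mathbf 1_{\{s_n\}}$ on road $\bar n$. The claim follows from the Neumann series. $\blacksquare$

*Lemma 5:* (a) If no unit step from $\mathbf s$ decreases $J$, then $\mathbf s$ is a global minimizer and $|\mathbf s-\mathbf t(\Phi^{J^*})|\le1$.

(b) The IPA iteration stops at a rest point after finitely many moves. Every rest point, with its baseline $b$, satisfies the hypothesis of Lemma 4(b) for $\Psi$.

**Proof:** (a) Take $b=J(\mathbf s)$. By (8), the hypothesis of Lemma 4(b) holds for $\Phi$. Every term in (8) is then nonnegative, whatever $\mathbf s'$ is. Hence $J(\mathbf s')\ge b$.

(b) The second claim follows from Lemmas 2 and 4(c). For the first, the Neumann series gives $\Psi_n^{\mathbf s,b}(y)\ge g_n(y)-Cb/\varepsilon$. The baseline never increases, so the iterates remain in a finite set and $b$ is eventually constant. From then on, by Lemma 4(c), each move increases the pair $(\Psi_n^{\mathbf s,b}\mathbf 1_{\ge s_n})_{n=1,2}$ pointwise, and strictly at one point. No value of $\mathbf s$ can therefore recur. $\blacksquare$

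## 4. Accuracy of the Optimized Thresholds

We must compare $\mathbf t(\Psi^b)$ with $\mathbf t(\Phi^b)$. Direct subtraction of the two equations loses a factor $\varepsilon^{-2}$. Instead, we show that a random translate of either solution is a supersolution of the other equation, with a slightly larger baseline.

For real $u\ge0$, let $\langle u\rangle$ be a random rounding of $u$ to an adjacent integer, with mean $u$. To *extend* $F_n^+$ means to interpolate it linearly and continue it as a constant to the left of zero. The extension is convex, nondecreasing and $\Lambda_n$-Lipschitz.

*Lemma 6:* In either model, for $\theta\ge0$,
$$F^{b+\theta}\le F^b\le F^{b+\theta}+C\theta/\varepsilon,\qquad 0\le t_n(F^{b+\theta})-t_n(F^b)\le1+C\theta.$$

**Proof:** The left inequalities follow from Lemma 4(a). Let $\pi_n=(1+a_n)/(1-a_1a_2)$. Then $\pi_n-a_n\pi_{\bar n}=1$ and $\pi_n/\Lambda_n\in[c,C]$. For a constant $M\ge1$, put
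$$\tau_n=M\theta\pi_n/\Lambda_n,\qquad \tilde F_n(y)=EF_n^{b+\theta}(y+\langle\tau_n\rangle).$$
Let $f$ extend $(F_{\bar n}^{b+\theta})^+$. By Jensen's inequality, for every integer $z\ge0$,
$$Ef(z+Q_n(\langle\tau_n\rangle))\ge f(z+m_n\tau_n)\ge\tilde F_{\bar n}^+(z)-\Lambda_{\bar n}(\tau_{\bar n}-m_n\tau_n)^+.$$
Consequently $\tilde F_n-(g_n+d_n-b+P_n\tilde F_{\bar n}^+)$ is at least
$$\bar w_n\tau_n-a_n\Lambda_{\bar n}(\tau_{\bar n}-m_n\tau_n)^+-\theta=\min\{\bar w_n\tau_n,\,M\theta\}-\theta.$$
This is nonnegative if $M$ is large enough in terms of $B$. Thus $F^b\le\tilde F$. Since $\tau_n\le C\theta$, both right inequalities follow. $\blacksquare$

Let $W$ be a unit exponential variable, and let $\iota\in\{-1,1\}$. Define the random translations
$$\eta_n=Lm_n^{-1/2}(1+W)+\iota\,o_n,\qquad n=1,2,$$
with the same $W$ on both roads. The next lemma shows that the variability created by $\eta_n$ extra vehicles dominates that of $\xi_n$.

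*Lemma 7:* There is an $L$, depending only on $B$, such that $\eta_n\ge1$ and, in either model,
$$Ef(m_n\eta_n+\xi_n-E\xi_n)\le Ef(Q_n(\langle\eta_n\rangle))$$
for every convex Lipschitz function $f$ on $\mathbb R$.

**Proof:** The two arguments have the same mean, so it suffices to consider $f(x)=(x-t)^+$. For a centered variable $X$, the function $\varphi_X(r)=E(X-r)^+-(-r)^+$ is nonnegative and 1-Lipschitz. Put
$$U=m_n\eta_n,\qquad X=\xi_n-E\xi_n,\qquad X'=Q_n(\langle\eta_n\rangle)-U.$$
We must show that $E\varphi_X(t-U)\le E\varphi_{X'}(t-U)$, where $\varphi_{X'}$ is computed conditionally on $\eta_n$.

The variable $U$ has density $p(u)=L_n^{-1}e^{-(u-u_0)/L_n}$ on a half-line $u\ge u_0$, where $L_n=L\sqrt{m_n}$. We use this formula for $p$ at all real $u$. The function $\varphi_X(r)$ vanishes for $r\le-E\xi_n$ and is at most $Ce^{-cr}$ elsewhere. Hence the left side is zero if $t+E\xi_n\le u_0$. Otherwise, for large $L$, it is at most $Cp(t)$, with $C$ independent of $L$.

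In the latter case, the event $t+E\xi_n\le U\le t+E\xi_n+1$ has probability at least $cp(t)$. Given $\eta_n$, we have $EX'^2\ge c\eta_n$ and $EX'^4\le C\eta_n^2$. Hölder's inequality gives $\varphi_{X'}(0)=E|X'|/2\ge c\sqrt L$. The right side is therefore at least $cp(t)(c\sqrt L-C)$, which exceeds the left side for large $L$. $\blacksquare$

We fix this $L$. Since $\eta_n$ is unbounded, we must also check that translation by $\eta_n$ moves the zero of $F_n^b$ by only a bounded amount.

*Lemma 8:* There is an integer $C_1$, depending only on $B$, with the following property. In either model, if $b\ge J^*$ and $0\le y\le t_n(F^b)-C_1$, then $EF_n^b(y+\langle\eta_n\rangle)<0$.

**Proof:** Write $F=F^b$, $t=t_n(F)$ and $S=\Delta F_n(t)$. We may assume that $t\ge C_1$.

1. *The slope at the threshold satisfies*
$$S\ge\frac{c}{\varepsilon(t+\ell)^2}.\tag{13}$$
The function $f=F_n^+$ is convex and vanishes at zero, so $f(y)\le y\Delta f(y)$. Distinguishing $y\le M$ from $y>M$, we obtain for every $M>0$
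$$f(y)\le C\Big[y+\ell+M\Delta f(y)+\frac{(y+\ell)^2}{\varepsilon M}\Big].\tag{14}$$
By (12) and convexity, $P_{\bar n}\Delta f\le\Delta F_{\bar n}/m_{\bar n}$. Inserting (14) in (11) therefore gives
$$F_{\bar n}(y)\le-b+C\Big[y+\ell+M\Delta F_{\bar n}(y)+\frac{(y+\ell)^2}{\varepsilon M}\Big].$$
Hence $F_{\bar n}^+$ also satisfies (14), with a larger $C$. Repeating the step gives the last inequality for $F_n$.

Evaluate it at $y=t$, where $F_n(t)\ge0$, and recall that $b\ge c/\varepsilon-C$. Take $M$ to be a large constant times $(t+\ell)^2$, so that the last term is absorbed by $c/\varepsilon$. Since $S\ge\bar w_n$, the remaining terms are at most $C(t+\ell)^2S$. This proves (13).

2. *The slope changes slowly.* Fix $\delta\in(0,1/10]$, depending only on $B$, with $Ee^{3\delta\eta_n}\le C$. By (12),
$$\Delta F_n(y)=\bar w_n+E\phi(Q_n(v)),\qquad v=y+h_n\ell,$$
for a function $\phi$ with values in $[0,\Lambda_n]$. Let $\chi\le m_n$ be the jump rate of $Q_n$. The probabilities of exactly $k$ jumps in $[0,v+1]$ and in $[0,v]$ have ratio $e^{-\chi}(1+1/v)^k$. This ratio is at most $e^\delta$ when $k\le(\chi+\delta)v$. Larger values of $k$ have total probability at most $Ce^{-cv}$. Therefore
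$$\Delta F_n(y+1)\le e^\delta\Delta F_n(y)+C\varepsilon^{-1}e^{-c(y+\ell)}.$$
By (13), if $C_1$ is large, the last term is at most $\delta S$ for all $y\ge t-2$. It follows that $\Delta F_n(t-2)\ge S/2$, and that $\Delta F_n(t+r)\le e^{2\delta r}S$ for $r\ge0$.

3. *Conclusion.* We have $F_n(t-1)<0$. Step 2 then gives $F_n(t+r)\le-S/2$ for $r\le-2$, and $F_n(t+r)\le(r+1)e^{2\delta r}S$ for $r\ge0$. Thus, for $y\le t-C_1$,
$$\frac1SEF_n(y+\langle\eta_n\rangle)\le-\frac12P(\eta_n\le C_1-3)+E\big[(\eta_n+2)e^{2\delta(\eta_n+1)};\ \eta_n\ge C_1-1\big].$$
The right side is negative for large $C_1$. $\blacksquare$

***Theorem 1:*** *Let Assumption 1 hold, let $\kappa\in[0,1]$, and put $R=1+|2\kappa-1|/(1-\rho)$. From any initial thresholds, the IPA iteration stops at a rest point. Every rest point $\mathbf s$ and every minimizer $\mathbf s^*$ satisfy*
$$|\mathbf s-\mathbf s^*|\le CR^2,\qquad J(\mathbf s)-J^*\le CR^2/\ell,$$
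*where $C$ depends only on $B$. In particular, for $\kappa=1/2$,*
$$|\mathbf s-\mathbf s^*|\le C,\qquad J(\mathbf s)-J^*\le C/\ell,$$
*uniformly over $\rho<1$, $\ell\ge1/B$ and $K\ge0$.*

**Proof:** Termination is Lemma 5(b). Let $b$ be the baseline of a rest point $\mathbf s$.

1. *Comparison of the two models.* Let $(F,F')$ be either $(\Psi,\Phi)$, with $\iota=-1$, or $(\Phi,\Psi)$, with $\iota=1$. Primes mark the data of the second model. By (7) and the definition of $\eta_n$,
$$\eta_{\bar n}-m_n\eta_n+E\xi_n-E\xi_n'=\varepsilon Lm_{\bar n}^{-1/2}(1+W)-\iota\Big(\kappa-\frac12\Big)\frac{V_n}{m_n}.\tag{15}$$
The expected absolute value of (15), multiplied by $\Lambda_{\bar n}$, is at most $CR$.

Put $\tilde F_n(y)=EF_n'^{\,b}(y+\langle\eta_n\rangle)$, and let $f$ extend $(F_{\bar n}'^{\,b})^+$. For every integer $z\ge0$,
$$\begin{aligned}
E\tilde F_{\bar n}^+(z+\xi_n)&\le Ef(z+\xi_n+\eta_{\bar n})\\
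&\le Ef(z+E\xi_n'+m_n\eta_n+\xi_n-E\xi_n)+CR\\
&\le Ef\big(z+\xi_n'+Q_n(\langle\eta_n\rangle)\big)+CR.
\end{aligned}$$
The second line uses (15). The third uses Lemma 7 and then Jensen's inequality for $\xi_n'$.

Replace $z$ by an independent copy of $Q_n(y+h_n\ell)$ and multiply by $a_n$. Since $g_n$ is increasing and $|d_n-d_n'|\le C$, we obtain
$$\tilde F_n\ge g_n+d_n-(b+\theta)+P_n\tilde F_{\bar n}^+$$
with $\theta=CR$. By Lemma 4(a), $F^{b+\theta}\le\tilde F$.

Lemma 8 now gives $t_n(F^{b+\theta})\ge t_n(F'^{\,b})-C_1$. We also have $\tilde F\le F'^{\,b}+C/\varepsilon$. Applying Lemma 6, and using both orders of the models, we conclude that
$$|\mathbf t(\Psi^b)-\mathbf t(\Phi^b)|\le CR,\qquad\sup_{n,y}|\Psi_n^b(y)-\Phi_n^b(y)|\le CR/\varepsilon.\tag{16}$$

2. *The cost.* Let $\mathbf t=\mathbf t(\Phi^b)$. By Lemma 5(b) and (16), $|\mathbf s-\mathbf t|\le CR$. Apply (8) to $\mathcal E(\mathbf s,b)-\mathcal E(\mathbf t,b)$, recalling that $\Phi^{\mathbf t,b}=\Phi^b$. At each level $y$ that occurs in the sum, one of $\Phi_n^b(y)$ and $\Psi_n^b(y)$ is nonnegative and the other is nonpositive. Hence $|\Phi_n^b(y)|\le CR/\varepsilon$ by (16), and
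$$\mathcal E(\mathbf s,b)\le\mathcal E(\mathbf t,b)+CR^2/\varepsilon.$$
Formula (8) also shows that $\mathbf t$ minimizes $\mathcal E(\cdot,b)$. Comparing with $\mathbf s^*$, we get
$$(J(\mathbf s)-b)\Theta(\mathbf s)+(b-J^*)\Theta(\mathbf s^*)\le CR^2/\varepsilon.$$
Both terms are nonnegative, and $\Theta\ge c\ell/\varepsilon$ by (2). This proves the cost bound.

3. *The thresholds.* Step 2 gives $0\le b-J^*\le CR^2$. By Lemma 6, $|\mathbf t-\mathbf t(\Phi^{J^*})|\le CR^2$. Lemma 5(a) completes the proof. $\blacksquare$

## 5. Heavy Traffic Results

We now fix $h_n,w_n,\ell$ and the laws of $\beta_n$. We let the rates $\lambda_n$ converge to positive limits in such a way that $\rho\uparrow1$, and we suppose that $(1-\rho)^2K\to K_0\in[0,\infty)$. In this section, constants may depend on all these data.

Put
$$u_n=V_nm_n^{-3/2},\qquad\vartheta=\frac4{u_1+u_2},\qquad\Gamma=\sum_n\frac{\bar w_n}{\sqrt{a_nm_n}},$$
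and define the limits
$$\mu=\lim\frac{\vartheta\ell}2\sum_nh_n\sqrt{m_n}>0,\qquad k=\lim\frac{4\vartheta^2\sqrt{\alpha_1\alpha_2}}\Gamma\,\varepsilon^2K.$$
Thus $k>0$ exactly when $K_0>0$. We rescale queue contents $y$ on road $n$, cost rates $b$, and the functions $\Psi_n^b$ as follows:
$$x=\vartheta\varepsilon\sqrt{m_n}\,y,\qquad\hat b=\frac{2\vartheta}\Gamma\big(a_1^{-1/2}+a_2^{-1/2}\big)\varepsilon b,\qquad\hat\Psi_n(x)=\frac{4\vartheta\varepsilon^2}{\Gamma\sqrt{a_n}}\,\Psi_n^b(y).$$

Let $X'$ be the rescaled value, on road $\bar n$, of $Q_n(y+h_n\ell)+\xi_n^\kappa$. The moments of $Q_n$ and (7) give, uniformly in $x$,
$$\begin{aligned}
E(X'-x)&=\varepsilon\big(\vartheta\ell h_n\sqrt{m_n}+\vartheta\kappa u_n-x\big)+o(\varepsilon),\\
E(X'-x)^2&=\varepsilon\vartheta u_nx+o(\varepsilon)(1+x)^2,\\
E(X'-x)^4&=O(\varepsilon^2)(1+x)^4.
\end{aligned}\tag{17}$$
Two consecutive steps therefore change the mean of a smooth function $\phi$ with bounded derivatives by $2\varepsilon\mathcal A_\nu\phi+o(\varepsilon)$, locally uniformly, where
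$$\mathcal A_\nu\phi=x\phi''+(\nu-x)\phi',\qquad\nu=\mu+2\kappa.$$
With $\kappa=0$, (17) also describes the actual transition from $Y_j$ to $Z_{j+1}$.

We say that a sequence of threshold vectors has *level* $z$ if the larger of its two rescaled thresholds tends to $z$.

*Lemma 9:* Along any sequence of level $z<\infty$, the rescaled value of $J(\mathbf s)$ converges to
$$\mathcal J(z)=\frac{\int_z^\infty(x^2+k)\,x^{\mu-1}e^{-x}\,dx}{\int_z^\infty x^{\mu}e^{-x}\,dx}.$$

**Proof:** For small $\varepsilon$, the function $\phi(x)=((x-z-1)^+)^4$ is unaffected by the wait in Rule 2. By (17) and Taylor's formula, its expected change in one step is at most $\varepsilon(C-x^4)$, where $C$ may depend on $z$. The rescaled stationary laws thus have bounded fourth moments.

Pass to a subsequence along which these laws converge and the same road has the larger rescaled threshold. Starting from that road, a step changes the rescaled content by $o(1)$ in probability, and waiting cannot raise it above $z+o(1)$. Hence the two roads have a common limit law $\pi$, carried by $[z,\infty)$.

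Apply stationarity on both roads to a function whose derivative $\psi$ is smooth and compactly supported. Waiting has no effect if $\psi$ is supported in $(z,\infty)$, and it can only increase the function if $\psi\ge0$. After division by $2\varepsilon$, we find that
$$\int\big(x\psi'+(\mu-x)\psi\big)\,d\pi$$
is zero in the first case and nonpositive in the second.

The first statement says that $(x\pi)'=(\mu-x)\pi$ on $(z,\infty)$ in the sense of distributions. So $\pi$ is proportional to $x^{\mu-1}e^{-x}dx$ there.

The second statement excludes an atom at $z$. Choose a smooth, compactly supported $\psi_0\ge0$ with $\psi_0(0)=\psi_0'(0)=1$. Take $\psi(x)=\delta\psi_0((x-z)/\delta)$ if $z>0$, and $\psi(x)=\psi_0(x/\delta)$ if $z=0$. Letting $\delta\downarrow0$ gives $z\pi\{z\}\le0$ and $\mu\pi\{0\}\le0$, respectively.

Finally, insert $q_n(y)=\bar w_ny^2/(2\alpha_n)+K+O(1+y)$ in (1), and use $\alpha_n\sqrt{m_n}=\sqrt{\alpha_1\alpha_2a_n}$. $\blacksquare$

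For $z>0$, define
$$I_\nu(z)=z+\frac{\int_z^\infty x(x-z)\,x^{\nu-2}e^{-x}\,dx}{\int_z^\infty(x-z)\,x^{\nu-2}e^{-x}\,dx}.$$
This is strictly increasing in $\nu$, since its derivative is the covariance of $x$ and $\log x$ under a probability density.

*Lemma 10:* Consider rest points of level $z<\infty$ whose rescaled baselines tend to $b_0<\infty$. If $z=0$, then $b_0\le\nu$. If $z>0$, then $b_0=I_\nu(z)$.

**Proof:** By Lemma 4(a), the linear interpolations of $\hat\Psi_n$ are convex, increasing and uniformly Lipschitz. Equation (11) gives $\hat\Psi_n\ge-C\varepsilon$, and iterating it gives $\hat\Psi_n(x)\le C(1+x)$. By (11) and (17), along a subsequence both functions converge locally uniformly to the same $f\ge0$. If $z>0$, then $f$ vanishes on $[0,z]$ by Lemma 5(b).

Apply (11) twice, and let $X''$ be the result of two steps from $x$. Dropping the positive parts gives, locally uniformly,
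$$\hat\Psi_1(x)\ge2\varepsilon(2x-b_0)+(1-\varepsilon)^2E\hat\Psi_1(X'')+o(\varepsilon).\tag{18}$$
On compact subsets of $(z,\infty)$ this is an equality. Indeed, the negative parts are $O(\varepsilon)$, and the probability of falling below either threshold tends to zero.

We pass to the limit as in Barles and Souganidis (1991). Suppose that $\phi$ is smooth and $f-\phi$ has a strict local minimum at $x_0>0$. Evaluate (18) at a lattice point that minimizes $\hat\Psi_1-\phi$ in a small neighborhood of $x_0$. By the fourth moment bound in (17), leaving this neighborhood contributes $o(\varepsilon)$. Hence
$$\mathcal A_\nu\phi(x_0)-f(x_0)+2x_0-b_0\le0.\tag{19}$$
The reverse inequality holds at strict local maxima in $(z,\infty)$. Comparing $f$ with the smooth solution of the Dirichlet problem on each compact subinterval, we find that $f$ is a classical solution of
$$\mathcal A_\nu f-f+2x-b_0=0\quad\text{on }(z,\infty).\tag{20}$$

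The homogeneous equation is Kummer's equation. It has one exponentially growing solution and the decreasing solution $u$ below. Since $f$ is Lipschitz,
$$f(x)=x+\nu-b_0+Au(x),\qquad u(x)=\int_0^\infty e^{-xr}(1+r)^{\nu-2}\,dr,$$
for some constant $A$. If $z=0$, then $u'(0+)=-\infty$ forces $A=0$, and $f\ge0$ gives $b_0\le\nu$.

Now let $z>0$, and suppose that $p=f'(z+)>0$. For every $M$, the function $\phi(x)=p(x-z)/2+M(x-z)^2$ touches $f$ locally from below at $z$. This contradicts (19) for large $M$. Thus $f(z)=f'(z+)=0$, and $A=1/|u'(z)|$. Equation (20) at $z$ now reads
$$b_0=2z+z\,u''(z)/|u'(z)|.$$
The substitution $x=z(1+r)$ identifies the right side with $I_\nu(z)$. $\blacksquare$

***Theorem 2:*** *Consider the heavy-traffic regime of this section. Suppose that $0\le\kappa<1/2$, or that $1/2<\kappa\le1$ and $K_0>0$. Then every sequence of rest points $\mathbf s$ and minimizers $\mathbf s^*$ satisfies*
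$$\liminf_{\rho\uparrow1}\frac{J(\mathbf s)}{J^*}>1,\qquad\liminf_{\rho\uparrow1}\,(1-\rho)|\mathbf s-\mathbf s^*|>0.$$

**Proof:** By (2), the rescaled cost tends to infinity along sequences of infinite level. Lemma 9 therefore shows that the rescaled value of $J^*$ tends to $\min\mathcal J>0$.

Suppose that $J(\mathbf s)/J^*\to1$ along a subsequence. Along a further subsequence, the rest points have a finite level $z$ that minimizes $\mathcal J$. Since $J^*\le b\le J(\mathbf s)$, their rescaled baselines tend to $b_0=\mathcal J(z)$. Differentiation shows that, for $x>0$, the derivative $\mathcal J'(x)$ has the sign of $x\mathcal J(x)-x^2-k$. We distinguish two cases.

1. *Case $k=0$.* Here $\mathcal J(x)>x$, so $\mathcal J$ is strictly increasing. Thus $z=0$ and $b_0=\mu+1$. Lemma 10 gives $\mu+1\le\mu+2\kappa$, contrary to the hypothesis.

2. *Case $k>0$.* Here $\mathcal J$ decreases near zero, so $z>0$ and $k=z\mathcal J(z)-z^2$. Substituting this in the definition of $\mathcal J(z)$ gives $\mathcal J(z)=I_{\mu+1}(z)$. Lemma 10 gives $\mathcal J(z)=I_{\mu+2\kappa}(z)$. Strict monotonicity in $\nu$ forces $\kappa=1/2$, again a contradiction.

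This proves the first claim. If $(1-\rho)|\mathbf s-\mathbf s^*|\to0$ along a subsequence, then $\mathbf s$ and $\mathbf s^*$ have a common finite level along a further subsequence. By Lemma 9, this contradicts the first claim. $\blacksquare$

## 6. Conclusion

For a queue-clearing intersection satisfying Assumption 1, IPA evaluated on discrete traffic locates the globally optimal thresholds up to a bounded error. Among the rate estimates (3), the error is bounded uniformly in the load and the switching charge if and only if $\kappa=1/2$. This choice requires no knowledge of the platoon size distribution, although the error that it removes is determined by the variance of the traffic.

The theorems concern the long-run values of the estimator (5) and the unit-step iteration of Section 3.4. They do not cover sampling error over finite observation periods or counting windows of fixed length. Nor do they cover the original controller of Fleck and Cassandras (2014), whose timers and residual queues fall outside the one-dimensional convex structure used here. Whether the trapezoidal rule remains accurate for that controller, and for networks of intersections, is open.
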